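# Search-based Bounds on Diagnostic Probabilities Converge up to the Complexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Henrion (1991) showed that negative product synergy makes the marginal explanatory power (MEP) of a disease decline as a hypothesis grows, and used this to bound the probabilities of partial hypotheses. His upper and lower bounds can be exponentially far apart. Here they are refined into a nested sequence of bounds, computed by local search and valid for every network with negative product synergy. Suppose that each disease interacts with at most $\Delta\ge3$ others, and that every MEP is at most $\lambda$. If $\lambda<\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, the bounds determine every posterior probability to relative error $\varepsilon$ in time polynomial in the network size and $1/\varepsilon$. Findings may combine their causes in any manner that has negative synergy. For $\lambda>\lambda_c(\Delta)$ no such algorithm exists unless NP = RP, even with noisy ORs. The analysis also gives a randomized algorithm for networks of unbounded degree.

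## 1 INTRODUCTION

A diagnostic system should be able to report a probability together with a guarantee of its accuracy. In a large belief net the ratio between the posteriors of two complete hypotheses is easy to compute, but an absolute probability involves a sum over exponentially many of them. Search can supply a guarantee only if the unexplored part of this sum can be bounded.

Henrion (1991) obtained such bounds from qualitative knowledge alone. His class BN2NPS consists of bipartite networks of independent diseases and conditionally independent findings, with positive links and negative product synergy. It generalizes the noisy OR class BN2O. His central theorem says that the MEP of a disease can only decline as other diseases are added to a hypothesis. This leads to an upper bound, UB1, which he pairs with a lower bound, LB2. He gives no guarantee on the amount of search needed to bring them together.

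This paper supplies bounds with such a guarantee, and locates the point at which a guarantee becomes impossible. The point is the threshold $\lambda_c(\Delta)$ that Weitz (2006) reached for the hard-core model, in which the only interaction is that certain pairs exclude each other. Thus, for given degree and MEP, no form of explaining away becomes intractable sooner than pairwise exclusion does, however many causes it involves.

I begin by reviewing earlier guarantees and fixing notation. I then express negative synergy as a mixture of logical constraints, which leads to the search method. Section 6 bounds the sensitivity of a search tree to errors at its nodes, and Section 7 derives the main result, Theorem 3. The last two sections treat unbounded degree and show that the thresholds cannot be raised.

## 2 INFERENCE ALGORITHMS WITH GUARANTEES

For BN2O, Quickscore (Heckerman, 1989) is exact but exponential in the number of positive findings. The variational bounds of Jaakkola and Jordan (1999) have no polynomial guarantee of convergence, and the large deviation bounds of Kearns and Saul (1998) rely on weak links. Negative product synergy is now usually called log-submodularity. Djolonga and Krause (2014) give variational bounds for such models. Djolonga, Jegelka and Krause (2018) prove constant factor guarantees on the logarithm of the normalizing sum for a subclass. These do not give small relative error in a probability.

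Sharp thresholds are known for particular interactions. Weitz's result was extended to antiferromagnetic pair interactions by Sinclair, Srivastava and Thurley (2012) and by Li, Lu and Yin (2013). The closest work on higher order interactions is that of Lu, Yang and Zhang (2015), building on Liu and Lu (2015). They reach $\lambda_c(\Delta)$ when each variable occurs in at most $\Delta$ constraints of the form "not all are present". Song, Yin and Zhao (2015) treat constraints of the form "at most one is present". These results can go further than ours on their own models, but their recursions depend on the form of the constraint. Results for repulsive many-body potentials (Helmuth, Pappik & Perkins, 2025) require interaction terms of every order to have the same sign. This fails already for a leaky OR of three causes.

For arbitrary negative synergy, the best conditions I know in terms of $\Delta$ and $\lambda$ come from general criteria. Dobrushin's condition (see Rebeschini & Karbasi, 2015) gives $\lambda<1/(\Delta-1)$. So does the matrix criterion of Chen et al. (2025) in the worst case. Disagreement percolation (van den Berg & Maes, 1994) gives decay of correlations for $\lambda<1/(\Delta-2)$. The threshold $\lambda_c(\Delta)$ exceeds the last of these by a factor greater than $e$ for every $\Delta$, and by a factor of 4 at $\Delta=3$.

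Several of the tools used below are borrowed. Truncating a recursion for conditional odds is Weitz's method, and intervals were propagated through such recursions by Mooij and Kappen (2008). The change of variable in Section 7 is that of Li, Lu and Yin. Bezáková et al. (2019) amortize contraction against local structure, and induction from a two-point inequality is in the manner of Bobkov (1997). The main new ingredient is Theorem 2.

## 3 NOTATION AND ASSUMPTIONS

Let $V$ be a set of $n$ diseases. All probabilities are conditional on the observed findings. A set $h\subseteq V$ stands for the complete hypothesis that exactly the diseases in $h$ are present. Its *relative probability* $R(h)$ is its posterior divided by that of $\varnothing$, which we assume positive. We write $h+v$ for $h\cup\{v\}$.

A *partial hypothesis* $(h,g)$ declares $h$ present and a disjoint set $g$ absent. The other diseases are *unassigned*. Its relative and absolute probabilities are

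$$R(h,g)=\sum_{h\subseteq S\subseteq V\setminus g}R(S),\qquad P(h,g)=\frac{R(h,g)}{R(\varnothing,\varnothing)}.$$

**Assumption 1 (factors):** $R(h)=\prod_f L_f(h)$, where $L_f\ge0$, $L_f(\varnothing)=1$, and $L_f$ depends only on a given set of diseases, its *scope*.

**Assumption 2 (NPS):** Every factor satisfies $L_f(A\cup B)L_f(A\cap B)\le L_f(A)L_f(B)$.

We call this an *NPS network*. BN2NPS is the case with one factor for the prior odds of each disease and one for the normalized likelihood of each finding. As in Henrion's proof, synergy refers to the value observed. We do not need positive links, and further factors may express negative prior dependence, such as mutual exclusion. An absent noisy OR finding splits into factors on single diseases.

Assumption 2 implies that a factor vanishing on a set vanishes on its supersets. For $v\notin h$, and with $0/0=0$, put

$$M_f(v,h)=\frac{L_f(h+v)}{L_f(h)},\qquad \mathrm{MEP}(v,h)=\prod_{f:\ v\in\mathrm{scope}(f)}M_f(v,h).$$

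Then $R(h+v)=\mathrm{MEP}(v,h)R(h)$. By Assumption 2, each $M_f(v,h)$ is non-increasing in $h$. This is Henrion's declining MEP theorem, one factor at a time.

**Definition 1 (competitors):** Two diseases *compete* if some scope contains both. A *$(\Delta,\lambda)$ network* is an NPS network in which every disease $v$ has at most $\Delta$ competitors and $\mathrm{MEP}(v,\varnothing)\le\lambda$.

Edges and cliques will refer to the graph of competitors. When $R(h)>0$, the odds of an unassigned disease are $O(v\mid h,g)=R(h+v,g)/R(h,g+v)$. Listing the unassigned diseases as $v_1,v_2,\dots$ gives the telescoping product

$$R(h,g)=R(h)\prod_i\big[1+O(v_i\mid h,\ g\cup\{v_1,\dots,v_{i-1}\})\big].\qquad[1]$$

UB1 is obtained by replacing each of these odds by $\mathrm{MEP}(v_i,h)$. LB2, which applies when the likelihood is non-decreasing, replaces them by the prior odds.

## 4 NEGATIVE PRODUCT SYNERGY AS A MIXTURE OF CONSTRAINTS

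**Definition 2 (constraint):** A *constraint* on a set $K$ of diseases is a family $D$ of subsets of $K$ that is closed under taking subsets, and all of whose minimal non-members are cliques.

**Lemma 1 (mixture):** Let $v$ be unassigned in $(h,g)$, with unassigned competitors $K$. There are non-empty constraints $D$ on $K$, with weights $w_D\ge0$ summing to 1, such that

$$\mathrm{MEP}(v,h\cup A)=\mathrm{MEP}(v,h)\sum_D w_D\,\mathbf 1[A\in D]\quad\text{for all }A\subseteq K.\qquad[2]$$

If $R(h)>0$ and $S$ denotes the random set of diseases present, then

$$O(v\mid h,g)=\mathrm{MEP}(v,h)\sum_D w_D\,\Pr(S\cap K\in D\mid h,g+v).\qquad[3]$$

**Proof:** If $\mathrm{MEP}(v,h)=0$, take $D$ to be all subsets of $K$. Otherwise draw independent uniform $U_f\in(0,1)$ for the factors involving $v$, and let

$$D=\{A\subseteq K:\ M_f(v,h\cup A)\ge U_f\,M_f(v,h)\text{ for each such }f\}.$$

This family contains $\varnothing$ and is closed under subsets. A minimal non-member violates one of the inequalities, so by minimality it lies in one scope and is a clique. The chance that $A\in D$ is $\mathrm{MEP}(v,h\cup A)/\mathrm{MEP}(v,h)$. Taking $w$ to be the law of $D$ gives [2]. The odds are the expectation of $\mathrm{MEP}(v,S)$ given $(h,g+v)$, and so [3] follows. QED.

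For $u\in K$ define

$$D_0=\{A\subseteq K-u: A\in D\},\qquad D_1=\{A\subseteq K-u:A+u\in D\}.$$

Then $D_1\subseteq D_0$. Both are constraints, since each of their minimal non-members is contained in a minimal non-member of $D$.

## 5 SEARCH METHOD

We expand each probability in [3] as a tree. A node carries a pair $(K,D)$ and a partial hypothesis, which at the root is $(h,g+v)$. To *branch* on $u$ is to create a child $(K-u,D_0)$ with $u$ absent and a child $(K-u,D_1)$ with $u$ present.

A node with $D$ empty is a leaf of value 0. Any other node with $K$ empty is a leaf of value 1. At the remaining nodes we use the first applicable rule, breaking ties in a fixed order.

1. If $\{u\}\notin D$ for some $u\in K$, branch on $u$.
2. If some $u\in K$ has no competitor in $K$, pass to $(K-u,D_0)$, leaving $u$ unassigned and the value unchanged.
3. Branch on a disease with the most competitors in $K$.

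Under Rule 2 no minimal non-member contains $u$, so $u$ is irrelevant to $D$.

Given a number $p\in[0,1)$ at every branching node, the value $G$ of such a node is computed from those of its children by

$$G=(1-p)G_0+pG_1.\qquad[4]$$

A node with non-empty $D$ has positive value, since the path of absent diseases ends in a 1. If each $p$ is the true conditional probability of its disease, the root value $G_D$ is the probability in [3]. Nodes with impossible hypotheses then receive weight zero, so their numbers do not matter.

We now define intervals for the odds. At level 0,

$$I_0(v\mid h,g)=[\mathrm{MEP}(v,h\cup K),\ \mathrm{MEP}(v,h)].$$

At level $t+1$, the interval $I_{t+1}(v\mid h,g)$ is the range of

$$\mathrm{MEP}(v,h)\sum_D w_DG_D\qquad[5]$$

as the odds $p/(1-p)$ at each branching node range independently over the interval $I_t$ for that node's disease and hypothesis. One pass up each tree finds the extremes, since [4] is increasing in $G_0,G_1$ and linear in $p$. We refer to the computation of an interval as a *call*.

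Let $\mathrm{Lo}_t(h,g)$ and $\mathrm{Up}_t(h,g)$ be the results of putting the lower and upper endpoints of the intervals $I_t$ into [1].

**Theorem 1 (nested bounds):** In every NPS network,

$$\mathrm{Lo}_0\le\mathrm{Lo}_1\le\dots\le R(h,g)\le\dots\le\mathrm{Up}_1\le\mathrm{Up}_0=\mathrm{UB1}.$$

Where LB2 applies, $\mathrm{LB2}\le\mathrm{Lo}_0$. The bounds at level $n$ are exact.

**Proof:** If $R(h)=0$, all terms vanish. Otherwise the true odds lie in $I_0$ by declining MEP, and in each $I_t$ by [3] and induction. Since $\mathbf 1[K\in D]\le G_D\le1$, equation [2] gives $I_1\subseteq I_0$. Hence $I_{t+1}\subseteq I_t$ by induction. With independent diseases and a non-decreasing likelihood, every MEP is at least the prior odds, which gives the comparison with LB2. Finally, each nested call has more assigned diseases than its parent, and a call with $K$ empty returns a point. QED.

## 6 BOUNDS ON THE SENSITIVITY OF A SEARCH TREE

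Fix $\Delta\ge3$, and put

$$d=\Delta-1,\qquad\lambda_c=\frac{d^d}{(d-1)^{d+1}},\qquad\bar p=\frac{\lambda_c}{1+\lambda_c},\qquad\Lambda=\log(1+\lambda_c).$$

The product $d\lambda_c=(1+\frac1{d-1})^{d+1}$ decreases from 8 to $e$. In particular $\bar p\le4/5$ and $\Delta\lambda_c\le12$. For $0\le\xi\le1$ define

$$\Phi_k(\xi)=k(1-\xi^{1/k}),\qquad W_k(\xi)=\xi\sqrt{\Phi_k(\xi)},$$

with $\Phi_0=W_0=0$. Both are non-decreasing in $k$.

The function $W_k$ measures the sensitivity of a tree that uses only Rule 1, as under pairwise exclusion. A step of Rule 3 can be more sensitive. But Rule 3 is needed only when the competitors of $v$ compete with one another, and then assigning one of them lowers the remaining degree of others. We shall show that this gain always covers the loss.

We use two elementary inequalities, valid for $z>0$:

$$\log(1+z)\le\frac z{\sqrt{1+z}},\qquad\frac1{e^z-1}\ge\frac1z-\frac12.\qquad[6]$$

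**Lemma 2 (size of the threshold):** $\Lambda^2\le 8/(d(d-1))$. Consequently $\Lambda\le4/d$.

**Proof:** Put $r=1/\lambda_c$. By [6] it suffices that $r(1+r)\ge d(d-1)/8$. This holds for $d=2$, where $r=1/4$, and for $d=3$, where $r=16/27$. For $d\ge4$, the inequality $(1-1/d)^{d-1}\ge1/e$ gives $r\ge(d-1)^2/(ed)$. Therefore

$$r(1+r)\ge\frac{(d-1)^2(d+0.7+1/d)}{e^2d}\ge\frac{(d-1)(d-0.3)}{e^2}\ge\frac{0.925\,d(d-1)}{e^2},$$

and $e^2<7.4=8\times0.925$. QED.

The next lemma shows that a node can have a small value under Rule 3 only if $K$ spans many edges.

**Lemma 3 (floor):** Let $K$ have $k\ge1$ elements and span $E$ edges, and let $D$ contain every singleton. Suppose $p\le\bar p$ throughout the tree, and let $G=e^{-x}$ be its value. Then either $x=0$, or $E>0$ and

$$\frac1x\ge\frac1{k\Lambda}+\frac1{E\Lambda^2}.$$

**Proof:** Let $\pi(D)$ be the chance that $D$ contains a random set which includes each element independently with probability $\bar p$. Since $\pi(D_1)\le\pi(D_0)$, induction on the tree gives $G\ge\pi(D)$. Every minimal non-member of $D$ contains an edge, so $D$ contains all independent sets.

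Sah, Sawhney, Stoner and Zhao (2019, Theorem 1.7) prove that, for any graph with degrees $\rho_u$ and any $z>0$,

$$\sum_{A\text{ independent}}z^{|A|}\ge\prod_u\big(1+(\rho_u+1)z\big)^{1/(\rho_u+1)}.$$

Applying this to the graph on $K$ with $z=\lambda_c$, we get

$$x\le\sum_u\Big[\Lambda-\frac{\log(1+(\rho_u+1)\lambda_c)}{\rho_u+1}\Big]=\sum_u\int_0^\Lambda\psi\big(\rho_u(1-e^{-\ell})\big)\,d\ell,$$

where $\psi(z)=z/(1+z)$. Now $1-e^{-\ell}\le\ell$, and the average of $\rho_u\ell$ over $u$ and $\ell$ is $E\Lambda/k$. Since $\psi$ is increasing and concave, $x\le k\Lambda\,\psi(E\Lambda/k)$. QED.

We next consider a single branching. With $G$ given by [4], write

$$\overline W=(1-p)W_{k-1}(G_0)+pW_{k-1}(G_1),\qquad J=p(1-p)^2(G_0-G_1)^2.$$

Although $D_1\subseteq D_0$, either child may have the larger value, because the presence of one disease may explain away others. We treat the two orders separately.

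**Lemma 4 (downward step):** If $k\ge2$ and $0<G_1\le G_0\le1$, then

$$W_k(G)^2-\overline W^2\ge\big(1-\tfrac14\Phi_k(G)\big)J.$$

**Proof:** Put $\tau=G^{1/k}\le1$ and $\gamma=1-\tau+\tau\log\tau\ge0$. Concavity of the logarithm gives

$$1-z\le\gamma+\tau\log(1/z)\quad\text{for all }z>0.\qquad[7]$$

Let

$$y_i=G_i/G,\qquad X=(k-1)\gamma/\tau+\log(1/G),\qquad X_i=X-\log y_i\ge0.$$

Then $\Phi_k(G)=\gamma+\tau X$, while [7] gives $\Phi_{k-1}(G_i)\le\tau X_i$. The numbers $q_0=(1-p)y_0$ and $q_1=py_1$ sum to 1. Put $m=\sum_i q_i\sqrt{X_i}$ and $Y=(W_k(G)^2-\overline W^2)/G^2$. We have

$$Y\ge\gamma+\tau(X-m^2),\qquad X-m^2=\sum_iq_i\log y_i+\sum_iq_i(\sqrt{X_i}-m)^2.$$

The first sum is a relative entropy, so it is non-negative. Hence $m\le\sqrt X\le\sqrt{X_1}$. Writing $y=y_1$ and using $\log y=X-X_1$, we obtain

$$X-m^2\ge q_0\log y_0+py\big[\log y+(\sqrt{X_1}-\sqrt X)^2\big]=q_0\log y_0-py\big(2\sqrt{XX_1}-2X\big).$$

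Take $z=1/y_0$ in [7] and multiply by $q_0\le1$. This gives

$$\gamma+\tau q_0\log y_0\ge q_0-(1-p)=p(1-y).$$

Also $2\sqrt{XX_1}\le X/\sqrt y+\sqrt y\,X_1$. By [6] and $(1+\sqrt y)^2\ge4\sqrt y$, it follows that

$$2\sqrt{XX_1}-2X\le X\frac{(1-\sqrt y)^2}{\sqrt y}+\sqrt y\log\frac1y\le X\frac{(1-y)^2}{4y}+(1-y).$$

Combining the last three displays,

$$Y\ge p(1-y)(1-\tau y)-\tfrac14\tau Xp(1-y)^2\ge p(1-y)^2\big(1-\tfrac14\Phi_k(G)\big).$$

Since $J=G^2p(1-y)^2$, this is the claim. QED.

For the other order we need the curvature of $W_k$. With $0<\xi<1$ and $s=\xi^{1/k}$, differentiation gives

$$-W_k(\xi)W_k''(\xi)=s\Big[\frac12+\frac1{2k}+\frac{s}{4\Phi_k(\xi)}\Big].\qquad[8]$$

In particular, $W_k$ is concave.

**Lemma 5 (upward step):** Let $k\ge3$ and $\beta=\sqrt{k/(8(k-1))}$. If $e^{-x_0}=G_0<G_1\le1$ and $\beta x_0<1$, then

$$W_k(G)^2-\overline W^2\ge(1-\beta x_0)J.$$

**Proof:** Write $W=W_k$ and $\xi=e^{-x}$, where $0<x\le x_0$. By [6], $s/\Phi_k(\xi)\ge1/x-1/(2k)$. Also $s\ge1-x/k$. So [8] gives

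$$-WW''-(1-\beta x)\ge\frac1{4x}+\Big(\beta-\frac1{2k}-\frac3{8k^2}\Big)x-\Big(\frac12-\frac1{8k}\Big).$$

By the arithmetic-geometric mean inequality, the right side is non-negative provided that

$$\beta\ge\frac14+\frac3{8k}+\frac{25}{64k^2}.$$

For $k=3$ this holds because $0.433>0.419$, and for $k=4$ because $0.408>0.369$. For $k\ge5$ it holds because $\beta>0.353>0.341$. Thus $-WW''\ge1-\beta x$.

Next, $W(e^{-x})/(1-\beta x)$ is increasing in $x$. Indeed, by Cauchy–Schwarz its logarithmic derivative is

$$-1+\frac s{2\Phi_k(\xi)}+\frac\beta{1-\beta x}\ \ge\ -1-\frac1{4k}+\frac1{2x}+\frac1{1/\beta-x}\ \ge\ -1-\frac1{4k}+\beta\Big(1+\frac1{\sqrt2}\Big)^2.$$

This is positive, since $(1+1/\sqrt2)^2>\sqrt8$ and $\beta\sqrt8\ge1+1/(2k)$. The two facts together give

$$-W''(\xi)\ge\mu:=\frac{1-\beta x_0}{W(G_0)}\quad\text{for }G_0\le\xi<1.$$

Put $\widehat W=(1-p)W(G_0)+pW(G_1)\ge\overline W$. Then

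$$W(G)-\widehat W\ge\tfrac12\mu\,p(1-p)(G_1-G_0)^2,\qquad W(G)+\widehat W\ge2\widehat W\ge2(1-p)W(G_0).$$

Multiplying these proves the lemma. QED.

Now let the numbers $p$ vary differentiably with a parameter, and let primes on $p$ and $G$ denote derivatives in that parameter. At any node, let $k_u$ be the number of unassigned competitors of $u$ in the whole network. If each disease has at most $\Delta$ competitors, then $k_u\le d$ for $u\in K$, because $v$ is already assigned.

**Theorem 2 (sensitivity):** Suppose each disease has at most $\Delta$ competitors, and consider a search tree whose root has $|K|=k\le d$. Suppose that at every node branching on a disease $u$,

$$p\le\bar p\quad\text{and}\quad|p'|\le(1-p)\sqrt{p\,k_u/d}.$$

Then the root value satisfies $|G'|\le\sqrt k\,W_k(G)$.

**Proof:** At each node let $k=|K|$, let $E$ be the number of edges in $K$, and put

$$\sigma=\sum_{u\in K}\frac{k_u}d-\frac{E(d-k)}{d^2}.$$

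Since $2E\le\sum_uk_u\le kd$, we have $0\le\sigma\le k$. We prove by induction from the leaves that

$$|G'|\le\sqrt\sigma\,W_k(G).\qquad[9]$$

At a leaf $G'=0$. Under Rule 2 the child has the same value and no larger $\sigma$ or $k$, so [9] is inherited.

Suppose we branch on $u$, which has $\rho$ competitors in $K$. Both children have the same value $\sigma_*$ of $\sigma$, and

$$\sigma-\sigma_*=\frac{k_u}d+b,\qquad\text{where }b=\frac{\rho(k-1)+E}{d^2}.$$

In particular $(1+b)k_u/d+\sigma_*\le\sigma$. Differentiating [4], and then using the induction hypothesis and Cauchy–Schwarz,

$$|G'|\le\sqrt{k_u/d}\,\sqrt J+\sqrt{\sigma_*}\,\overline W\le\sqrt\sigma\Big(\frac J{1+b}+\overline W^2\Big)^{1/2}.$$

It therefore suffices to show that

$$W_k(G)^2-\overline W^2\ge\frac J{1+b}.\qquad[10]$$

*Rule 1.* Here $G_1=0$, so $G=(1-p)G_0$, $J=pG^2$ and $\overline W^2=G^2\Phi_{k-1}(G_0)$. The arithmetic-geometric mean inequality gives $\Phi_k(G)\ge p+\Phi_{k-1}(G_0)$. (For $k=1$ we have $G_0=1$, and equality holds.) This proves [10].

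Under Rule 3, $D$ contains every singleton, $k\ge2$, $2E\ge k$ and $\rho\ge2E/k$. The last inequality gives

$$b\ge\frac{E(3-2/k)}{d^2}.\qquad[11]$$

*Rule 3 with $G_1\le G_0$.* Write $\Phi=\Phi_k(G)$. If $\Phi=0$, Lemma 4 gives [10] at once. Otherwise it gives [10] provided that $1/\Phi-1/4\ge1/(4b)$. With $G=e^{-x}$, we have from [6] and Lemmas 2 and 3 that

$$\frac1\Phi\ge\frac1x+\frac1{2k}\ge\frac{d+2}{4k}+\frac{d(d-1)}{8E}.$$

Hence

$$8E\Big(\frac1\Phi-\frac14\Big)\ge\frac{2E}k(d+2-k)+d(d-1)\ge d^2+2-k.$$

We need this to be at least $2E/b$. For $k=2$, [11] gives $2E/b\le d^2$, as required. For $k\ge3$ it gives $2E/b\le6d^2/7$. This is at most $d^2+2-d\le d^2+2-k$, because $d^2-7d+14>0$.

*Rule 3 with $G_1>G_0$.* Here $k\ge3$, since $k=2$ would give $G_0=1$. Write $G_0=e^{-x_0}$, so that $x_0>0$. By Lemma 5 it suffices that $1/x_0\ge\beta+\beta/b$. The constraint $D_0$ contains every singleton, and $K-u$ spans $E_0\le E(1-2/k)$ edges. Lemma 3 gives

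$$\frac1{x_0}\ge\frac1{(k-1)\Lambda}+\frac1{E_0\Lambda^2}.$$

Since $\Lambda^2\le8/(k(k-1))$, the first term is at least $\beta$. For the second, [11], Lemma 2 and $d\ge k$ give

$$\frac{8b}{E_0\Lambda^2}\ge\frac{(3k-2)(k-1)}{k(k-2)}\ge3+\frac1{k-1}\ge\sqrt{8+\frac8{k-1}}=8\beta.$$

Thus [10] holds in every case. QED.

## 7 OBTAINING ABSOLUTE PROBABILITIES

Consider a $(\Delta,\lambda)$ network with $0<\lambda<\lambda_c$. Every interval lies in $[0,\lambda]$, so every $p$ is at most $\bar p$. Put

$$\alpha=\sqrt{\frac{\lambda(1+\lambda_c)}{\lambda_c(1+\lambda)}}<1.$$

For a call at $v$ with $k$ unassigned competitors, write $G=\sum_Dw_DG_D$, and let $p_v$ be the probability whose odds are [5]. Induction on [4], together with Lemma 2, gives the crude estimates

$$|G'|\le k\max|p'|,\qquad G\ge(1+\lambda_c)^{-\Delta}\ge e^{-6}.\qquad[12]$$

Every call below the top one has $k\le d$, and for these we can do better.

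**Lemma 6 (contraction):** Let $k\le d$. If $|p'|\le\eta(1-p)\sqrt{p\,k_u}$ at every branching node of the call, then

$$|p_v'|\le\alpha\eta(1-p_v)\sqrt{p_vk}.$$

**Proof:** Theorem 2, rescaled, and the concavity of $W_k$ give $|G'|\le\eta\sqrt{dk}\,W_k(G)$. Since $p_v'=p_v(1-p_v)G'/G$, it suffices to show that $d\,p_v\Phi_d(G)\le\alpha^2$. We have

$$p_v\le\frac{\lambda G}{1+\lambda G}\le\alpha^2\frac{\lambda_cG}{1+\lambda_cG}.$$

With $G=s^d$, what remains is $\lambda_cs^d\,(d^2(1-s)-1)\le1$. The left side is largest at $s=1-1/d$, where it equals 1. QED.

**Theorem 3 (convergence up to the threshold):** Let $\Delta\ge3$ and $0<\lambda<\lambda_c(\Delta)$. In every $(\Delta,\lambda)$ network, for every partial hypothesis and every $t\ge1$,

$$\mathrm{Lo}_t(h,g)\le R(h,g)\le\mathrm{Up}_t(h,g)\le\mathrm{Lo}_t(h,g)\exp\big(14\,n\sqrt\Delta\,\alpha^{t-1}\big).\qquad[13]$$

For fixed $\Delta$ and $\lambda$, the bounds

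$$\frac{\mathrm{Lo}_t(h,g)}{\mathrm{Up}_t(\varnothing,\varnothing)}\le P(h,g)\le\frac{\mathrm{Up}_t(h,g)}{\mathrm{Lo}_t(\varnothing,\varnothing)}$$

can be brought within a factor $1+\varepsilon$ of each other deterministically, in time polynomial in $1/\varepsilon$ and the size of the network, with factors given as rational tables.

**Proof:** Let $\varphi(p)=2\,\mathrm{artanh}\sqrt p$, so that $dp/d\varphi=(1-p)\sqrt p$. By the *width* of an interval of odds we mean the difference between the values of $\varphi$ at the two corresponding probabilities. We claim that a level $t$ call with $k\le d$ has width at most $3\alpha^t\sqrt k$.

At level 0 the width is zero if $k=0$, and otherwise is at most $\varphi(4/5)<3$. At level $t+1$, take the two choices of the numbers $p$ that minimize and maximize [5]. Move from one to the other in unit time, with every $\varphi(p)$ changing linearly. By induction, Lemma 6 applies along this path with $\eta=3\alpha^t$. Integrating its conclusion proves the claim.

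For an arbitrary call at level $t\ge1$, the same path has

$$|p'|\le3\alpha^{t-1}\sqrt d\,(1-p)\sqrt p\le\tfrac2{\sqrt3}\,\alpha^{t-1}\sqrt d.$$

By [12] and $\Delta\lambda\le12$, the ordinary length of $I_t$ is at most $14\sqrt\Delta\,\alpha^{t-1}$. Substituting in the at most $n$ factors of [1] gives [13].

It follows that $t=O(\log(n/\varepsilon))$ suffices. Before searching, multiply together factors with the same scope, which preserves NPS. Each disease then lies in at most $2^\Delta$ scopes. So the number of operations and of subcalls in a call is bounded in terms of $\Delta$, as is the factor by which the lengths of the rational numbers grow at each level. The total time is therefore a polynomial in the input size times $e^{O(t)}$. QED.

The interval $I_t(v\mid h,g)$ depends only on assignments within distance $t+1$ of $v$. So the proof also shows that the influence of distant assignments decays exponentially, the property known as strong spatial mixing.

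For the bounds on a given $R(h,g)$, only the network conditioned on $(h,g)$ needs to satisfy the assumptions. Its degrees and MEPs can only fall as a hypothesis is extended. A best-first search such as Henrion's TopN can therefore close any branch that has fallen below the threshold, to whatever precision it requires.

## 8 NETWORKS OF UNBOUNDED DEGREE

A finding may have very many possible causes, each with small MEP. The constants in Section 7 are uniform enough to cover this case, if we allow sampling.

**Definition 3 (load):** The *load* of a network is the maximum over $v$ of $\sum_u\mathrm{MEP}(u,\varnothing)$, where $u$ ranges over $v$ and its competitors.

Let $\mathbf 1_u$ indicate that $u$ is present, and let $P_u$ be its mean.

**Lemma 7 (covariance):** There is an absolute constant $C$ such that, under the assumptions of Theorem 3,

$$\sum_u|\mathrm{Cov}(\mathbf 1_v,\mathbf 1_u)|\le\Big(1+\frac{C\Delta\lambda}{1-\alpha}\Big)P_v.$$

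**Proof:** We may assume $P_v>0$. Let $s_u$ be the sign of the $u$th covariance, and multiply each $R(h)$ by $\exp(\theta\sum_{u\in h}s_u)$. At $\theta=0$, the derivative of $\log O(v\mid\varnothing,\varnothing)$ is the required sum divided by $P_v(1-P_v)$.

Compute these odds exactly by the level $n$ search. The perturbation multiplies [5] by $e^{\theta s_u}$ in each call at $u$, and leaves the weights and trees unchanged. By the chain rule, the derivative is a sum over $j\ge0$ of the contributions from the multipliers at depth $j$.

Depth 0 contributes at most 1. The multipliers at depth $j\ge1$ give $|p'|\le\lambda$ at that depth. By [12], the log odds of a parent call with $k$ unassigned competitors then change at rate at most $e^6k\lambda$. So depth 1 contributes at most $e^6\Delta\lambda$.

For $j\ge2$, the probabilities returned at depth $j-1$ satisfy the premise of Lemma 6 with $\eta=e^6\lambda\sqrt{d\lambda}$. After $j-2$ applications of that lemma we have $|p'|\le\alpha^{j-2}e^6d\lambda^2$ at depth 1. By [12], depth $j$ contributes at most $e^{12}(\Delta\lambda)^2\alpha^{j-2}$. Summing over $j$ and using $\Delta\lambda\le12$ completes the proof. QED.

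We use the following special case of Theorem 1.16 and Lemma 1.18 of Chen et al. (2025). Let $\mu$ be a distribution on subsets of $V$ whose support is closed under subsets, and suppose $\mu(h+v)\le r\mu(h)$ always. Suppose that, for each $h$ in the support and each $z\in(0,1)$, the distribution proportional to $\mu(h\cup A)z^{|A|}$ on sets $A\subseteq V\setminus h$ satisfies

$$\mathrm{Cov}\preceq(1+Bz)\,\mathrm{diag}(\text{means}).\qquad[14]$$

Then the Gibbs sampler, which resamples one random disease per step, has spectral gap at least $e^{-B}/((1+r)n)$.

**Theorem 4 (load below $e$):** Fix $0<c<e$. On NPS networks of load at most $c$, the Gibbs sampler has spectral gap $\Omega(1/n)$, whatever the degree. If the factors can be evaluated in polynomial time, every $P(h,g)$ can be estimated to relative error $\varepsilon$, with high probability, in time polynomial in the network size and $1/\varepsilon$.

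**Proof:** Conditioning on a possible partial hypothesis gives an NPS network with no larger load. So it suffices to verify [14] for $h=\varnothing$. We discard diseases of zero MEP.

Fix $c_1\in(c,e)$, take a large integer $\Delta$, and put $\lambda=c_1/\Delta$. Split each disease $u$ into $m_u=\lceil\mathrm{MEP}(u,\varnothing)/\lambda\rceil$ copies. Each factor becomes a factor on the copies of its scope. It is zero if two copies of one disease in that scope are present, and otherwise takes its old value. For each $u$, add a factor on its copies that equals 1 on $\varnothing$, $1/m_u$ on singletons and 0 elsewhere.

These factors satisfy NPS. Indeed, the left side of that inequality vanishes unless $A\cup B$ has at most one copy of each disease in the scope, and in that case the inequality is immediate. Merging the copies recovers the original distribution.

Each copy has MEP at most $\lambda$. It has at most $c\Delta/c_1+n$ competitors, which is at most $\Delta$ when $\Delta$ is large. Since $\lambda_c(\Delta)>e/\Delta$, we have $\alpha^2\le c_1/e+\lambda$, and for large $\Delta$ this is at most $(1+c_1/e)/2$. The weight $z^{|A|}$ replaces $\lambda$ by $z\lambda$ and does not increase $\alpha$. Lemma 7, summed over the copies of $v$, now gives

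$$\sum_u|\mathrm{Cov}(\mathbf 1_v,\mathbf 1_u)|\le(1+Bz)P_v$$

for the original diseases, with $B$ depending only on $c_1$. Diagonal dominance gives [14], and the gap follows with $r=e$.

By UB1 the empty hypothesis has probability at least $(1+e)^{-n}$. Started there, the sampler is within total variation $\delta$ of the posterior after $O(n(n+\log(1/\delta)))$ steps. The reciprocal of each bracket in [1] is a probability of at least $1/(1+e)$ in a conditioned network. Polynomially many samples estimate all of these to relative error $O(\varepsilon/n)$. This gives $R(h,g)$, $R(\varnothing,\varnothing)$ and their ratio. QED.

## 9 LIMITS ON PERFORMANCE

Let $Z=\sum_A\lambda^{|A|}$, summed over the independent sets of a graph of maximum degree $\Delta\ge3$. For $\lambda>\lambda_c(\Delta)$, there is no fully polynomial randomized approximation scheme for $Z$ unless NP = RP (Sly & Sun, 2012; Galanis, Štefankovič & Vigoda, 2016). This transfers directly to diagnosis.

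**Theorem 5 (sharpness):** Let $\Delta\ge3$ and $\lambda>\lambda_c(\Delta)$. Unless NP = RP, there is no fully polynomial randomized approximation scheme for the posterior probability of the empty hypothesis in $(\Delta,\lambda)$ networks, even within BN2O. The same holds for BN2O networks of load at most $c$, for each $c>e$.

**Proof:** Decreasing $\lambda$ if necessary, we may take it to be rational. Given a graph of maximum degree $\Delta$, make each vertex $v$ a disease with prior odds $\lambda\delta^{\deg v}$. Make each edge a noisy OR finding, observed present, with leak $\delta$ and link probability 1 from both its endpoints. If $h$ spans $E(h)$ edges, it touches $\sum_{v\in h}\deg v-E(h)$ findings. Therefore

$$R(h)=\lambda^{|h|}\delta^{E(h)}.$$

This is a $(\Delta,\lambda)$ network. With $\delta=\varepsilon(1+\lambda)^{-n}$ we have $Z\le R(\varnothing,\varnothing)\le(1+\varepsilon)Z$. The empty hypothesis has posterior $1/R(\varnothing,\varnothing)$, so a scheme for it would give one for $Z$.

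The load of this network is at most $(\Delta+1)\lambda$. Since $(\Delta+1)\lambda_c(\Delta)$ tends to $e$, the second statement follows. QED.

## CONCLUSIONS

Knowledge of the sign of synergy is enough both to bound diagnostic probabilities and to guarantee that the bounds close quickly. The bounds given here are never worse than UB1 and LB2. For every $\Delta\ge3$ they reach any relative precision in polynomial time when $\lambda<\lambda_c(\Delta)$, and unless NP = RP no algorithm does so when $\lambda>\lambda_c(\Delta)$. They also allow prior dependence expressed by NPS factors, which meets part of Henrion's call for results on dependent diseases.

These are worst-case results, and the method has not been tested empirically. The exponent in Theorem 3 depends on $\Delta$ and grows as $\lambda$ nears the threshold. Strong evidence for a disease gives it a large MEP, so in medical cases the guarantee may apply only after search has assigned the leading candidates. The boundary case $\lambda=\lambda_c(\Delta)$ and positive prior dependence are not settled here.

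### References

Bezáková, I., Galanis, A., Goldberg, L. A., Guo, H. & Štefankovič, D. (2019). Approximation via correlation decay when strong spatial mixing fails. *SIAM J. Computing*. arXiv:1510.09193.

Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability*, 25.

Chen, X., Chen, Z., Chen, Z., Yin, Y. & Zhang, X. (2025). Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.

Djolonga, J., Jegelka, S. & Krause, A. (2018). Provable variational inference for constrained log-submodular models. *NeurIPS*.

Djolonga, J. & Krause, A. (2014). From MAP to marginals: variational inference in Bayesian submodular models. *NIPS*.

Galanis, A., Štefankovič, D. & Vigoda, E. (2016). Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combinatorics, Probability and Computing*, 25.

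Heckerman, D. (1989). A tractable inference algorithm for diagnosing multiple diseases. *UAI*.

Helmuth, T., Pappik, M. & Perkins, W. (2025). Simple analyticity criteria for repulsive multi-body potentials. arXiv:2509.04287.

Henrion, M. (1991). Search-based methods to bound diagnostic probabilities in very large belief nets. *UAI*. arXiv:1303.5721.

Jaakkola, T. & Jordan, M. (1999). Variational probabilistic inference and the QMR-DT network. *JAIR*, 10.

Kearns, M. & Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *UAI*.

Li, L., Lu, P. & Yin, Y. (2013). Correlation decay up to uniqueness in spin systems. *SODA*.

Liu, J. & Lu, P. (2015). FPTAS for counting monotone CNF. *SODA*.

Lu, P., Yang, K. & Zhang, C. (2015). FPTAS for hardcore and Ising models on hypergraphs. arXiv:1509.05494.

Mooij, J. & Kappen, H. (2008). Bounds on marginal probability distributions. *NIPS*.

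Rebeschini, P. & Karbasi, A. (2015). Fast mixing for discrete point processes. *COLT*.

Sah, A., Sawhney, M., Stoner, D. & Zhao, Y. (2019). The number of independent sets in an irregular graph. *J. Combinatorial Theory B*. arXiv:1805.04021.

Sinclair, A., Srivastava, P. & Thurley, M. (2012). Approximation algorithms for two-state anti-ferromagnetic spin systems on bounded degree graphs. *SODA*.

Sly, A. & Sun, N. (2012). The computational hardness of counting in two-spin models on d-regular graphs. *FOCS*.

Song, R., Yin, Y. & Zhao, J. (2015). Counting hypergraph matchings up to uniqueness threshold. arXiv:1503.05812.

van den Berg, J. & Maes, C. (1994). Disagreement percolation in the study of Markov fields. *Annals of Probability*, 22.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *STOC*.
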